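\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Dens}{\boldsymbol{\Delta}_d}
\newcommand{\EntH}{\mathsf{Ent}^{\mathsf H}_d}
\newcommand{\MonH}{\mathsf{Mon}^{\mathsf H}_d}
\newcommand{\Mon}{\mathsf{Mon}_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{$\mathbf{#1}^{\circ}$.}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\diag}{diag}

\title{Entropy-Smooth Optimization with Operator Monotone Gradients:\\
the Optimal Exponent in High Dimension Is $4/3$}
\author{Claude}
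\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aguirre and Ostrovskii proved that, in high dimension, deterministic first-order methods cannot beat the rate $L/T$ for convex functions that are $L$-smooth relative to entropy, on the simplex or on density matrices. We determine how much of this bound survives when the gradient also preserves order in the way the logarithm does. This property holds for Kullback--Leibler regression and for the negative output entropy of a channel. On $d\times d$ density matrices with $d=\Omega(T^5)$, every randomized method making $T$ queries has worst-case expected error $\Omega(L/T^{4/3})$ in this subclass. A deterministic method attains this rate up to a factor polylogarithmic in $dT$. The hard instance is a small perturbation of a noiseless regression problem whose solution is a pure state. The slowdown is a noncommutative effect: on the simplex, the same assumption gives the rate $L/T^2$, again up to a polylogarithmic factor.
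\end{abstract}

\section{Introduction}

We consider the first-order oracle complexity of the problem
\begin{equation}
\min_{X\in\Dens}F(X),\qquad \Dens:=\{X\succeq0:\ \tr X=1\}.
\end{equation}
Here $X$ is a Hermitian $d\times d$ matrix, $d\ge2$, and $F$ is convex, continuous, and $C^1$ on $\ri(\Dens)$. It is convenient to pack the value and the (traceless) gradient of $F$ into one matrix,
\[
G(X):=\nabla F(X)+\big(F(X)-\ip{\nabla F(X)}{X}\big)I,
\]
so that the tangent of $F$ at $X$ is $U\mapsto\ip{G(X)}{U}$. Smoothness is measured by the relative entropy $D(U,X):=\tr[U(\log U-\log X)-U+X]$. Following~\cite{AO}, we write $F\in\EntH(L)$ if
\begin{equation}\label{eq:ent}
0\le F(U)-\ip{G(X)}{U}\le L\,D(U,X)\qquad\forall (U,X)\in\Dens\times\ri(\Dens).
\end{equation}
The same definition with vectors in place of matrices gives the class $\mathsf{Ent}_d(L)$ on the simplex.

On both classes, $T$ steps of mirror descent have error at most $L\log d/T$~\cite{BBT,LFN}. Aguirre and Ostrovskii~\cite{AO} proved the lower bound $\Omega(L/T)$ for deterministic methods when $d=\Omega(T^2)$. They built a hard instance $f$ on the simplex and carried it to matrices as $f\circ\diag$.

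That instance is a smoothed maximum of affine functions. Several basic entropy-smooth objectives have more structure, which they inherit from the operator monotonicity of the logarithm.

\begin{definition}
The class $\MonH(L)$ consists of those $F\in\EntH(L)$ for which
\begin{equation}\label{eq:mon}
X\preceq cY\ \Longrightarrow\ G(X)\preceq G(Y)+(L\log c)\,I
\qquad\forall X,Y\in\ri(\Dens),\ c\ge1 .
\end{equation}
The class $\Mon(L)\subseteq\mathsf{Ent}_d(L)$ is defined in the same way, with the entrywise order.
\end{definition}

Condition~\eqref{eq:mon} says that a natural extension of $F$ to the semidefinite cone has an order-preserving gradient (Lemma~\ref{lem:cone}). For example, let $F(X)=\tr[\mathcal N(X)\log\mathcal N(X)]+\ip{C}{X}$, where $\mathcal N$ is a quantum channel. Then $G(X)=\mathcal N^*(\log\mathcal N(X))+C$, and $F\in\MonH(1)$ by operator monotonicity and data processing~\cite{Lindblad}. The vector version includes the channel capacity problem. As shown in Section~\ref{sec:criterion}, $\MonH(L)$ also contains the convex functions that are $L/4$-smooth in the trace norm, and the regression objectives
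\begin{equation}\label{eq:regression}
R(X)=\frac L2\sum_i\kl\big(\ip{E_i}{X},y_i\big),\qquad E_i\succeq0,\quad\sum_iE_i\preceq I,\quad y_i>0,
\end{equation}
where $\kl(a,b):=a\log(a/b)-a+b$. In Euclidean geometry, least squares is already as hard as the whole smooth class. This suggests the following question.

\begin{mdframed}
\centering\emph{How much of the $\Omega(L/T)$ lower bound survives on $\MonH(L)$ and $\Mon(L)$?}
\end{mdframed}

\paragraph{Our results.}
For matrices, the answer lies strictly between the rates of mirror descent and of Nesterov's method. Below, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{th:lower}
Let $L>0$, $T\ge1$ and $d\ge CT^5$. For every randomized method that makes $T$ first-order queries in $\ri(\Dens)$ and returns $X_{T+1}\in\Dens$, there is $F\in\MonH(L)$ with
\[
\mathbb E\,F(X_{T+1})-\min_{\Dens}F\ \ge\ \frac{cL}{T^{4/3}} .
\]
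\end{theorem}

\begin{theorem}\label{th:upper}
For all $L>0$, $T\ge1$ and $d\ge2$, some deterministic $T$-query first-order method satisfies
\[
F(X_{T+1})-\min_{\Dens}F\ \le\ \frac{CL\log d\,\log^{8/3}(dT)}{T^{4/3}}\qquad\forall F\in\MonH(L).
\]
\end{theorem}

For comparison, we also treat the commutative class.

\begin{proposition}\label{prop:simplex}
For all $L>0$, $T\ge1$ and $d\ge2$, some deterministic $T$-query first-order method has error at most $CL\log d\,\log^2(dT)/T^2$ on every $f\in\Mon(L)$.
\end{proposition}

A few comments clarify the scope of these statements.
\begin{itemize}
\item[R1.] When $d$ lies between $CT^5$ and a fixed power of $T$, Theorems~\ref{th:lower} and~\ref{th:upper} match up to a power of $\log T$. In this range the bound of~\cite{AO} extends to $\MonH(L)$ with exponent $4/3$, and with no smaller one.
\item[R2.] In the same range, no diagonal embedding can prove Theorem~\ref{th:lower}. Indeed, $f\circ\diag\in\MonH(L)$ implies $f\in\Mon(L)$, and then Proposition~\ref{prop:simplex} applies. The two domains, which share the exponent $1$ in~\cite{AO}, are thus polynomially separated by~\eqref{eq:mon}.
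\item[R3.] The hard instance is close, in value and gradient, to an objective~\eqref{eq:regression} with $O(T)$ terms that vanishes at a pure state (Theorem~\ref{th:formal}). Hence the lower bound holds for~\eqref{eq:regression} itself if the oracle may err by any fixed inverse power of $T$, with $d$ a correspondingly larger power. We do not prove it for~\eqref{eq:regression} with an exact oracle, or for methods that are given the matrices $E_i$.
\item[R4.] The proof of Theorem~\ref{th:lower} applies unchanged to oracles that return derivatives of all orders. We have not optimized the dimension $T^5$ or the logarithms.
\end{itemize}

\paragraph{Summary of the approach.}
For nonnegative vectors, a constraint $\ip{e}{x}=0$ only deletes coordinates. For matrices, the constraint $(u-u')^*X(u-u')=0$ forces the amplitudes along $u$ and $u'$ to agree. A chain of $s$ such constraints, imposed softly, joins a ``head'' vector to a ``tail'' vector, and takes $s$ queries to traverse. We place $m$ of these blocks along an outer chain. The next block is coupled to the \emph{off-diagonal} entry between head and tail. This hides it until the tail is found, without weakening the outer chain. A method that stops early must break the outer chain, at cost $m^{-2}$, or an inner one, at cost $(ms^2)^{-1}$. Taking $m=s^2$ and $T\approx ms$ gives $T^{-4/3}$.

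The method of Theorem~\ref{th:upper} has the same two levels. It makes about $m$ implicit accelerated steps and computes each of them in a factor $\Psi$ of the matrix variable. Condition~\eqref{eq:mon} makes the factored problem strongly convex, with condition number about $m$.

\paragraph{Related work.}
The closest work is~\cite{AO}. It builds on the construction of Guzm\'an and Nemirovski~\cite{GN}, and follows the non-acceleration result of Dragomir et al.~\cite{DTAB}, in which the prox-function is adversarial. To our knowledge, the best bounds previously available for $\MonH(L)$ in high dimension were that of mirror descent and the lower bound for norm-smooth functions~\cite{GN}, which is $T^{-2}$ up to a logarithm.

Quantum Blahut--Arimoto algorithms have $O(\log d/T)$ guarantees~\cite{RISB} and are instances of mirror descent under relative smoothness~\cite{HSF}. The accelerated Bregman methods of~\cite{HRX,Scieur,YTT} reach the rate $T^{-2}$ provided that certain scaling quantities stay bounded. Raus et al.~\cite{REP} tested methods of this type on Kullback--Leibler regression with vector variables, and could not certify that rate. Theorem~\ref{th:lower} rules out such a guarantee on $\MonH(L)$ with only polylogarithmic dependence on $d$.

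Several of our tools are borrowed. Both chains are modeled on Nesterov's quadratic chain~\cite{NesterovBook}. Flattening the links near zero to defeat randomized methods is an idea of Woodworth and Srebro~\cite{WS}, and chains nested inside chains appear in lower bounds for min-max problems~\cite{LTZJ}. Our outer loops follow the schemes of~\cite{AT,DN}. The use of the Golden--Thompson inequality follows~\cite{TRW}, and the factorization is that of~\cite{BM}. The doubling routine in Section~\ref{sec:simplex} is in the spirit of parallel algorithms for positive linear programs~\cite{LN}.

\paragraph{Roadmap.}
Section~\ref{sec:blocks} gives the basic properties of the class and the full statement of the lower bound. Section~\ref{sec:lower} proves that bound, Section~\ref{sec:upper} proves Theorem~\ref{th:upper}, and Section~\ref{sec:simplex} proves Proposition~\ref{prop:simplex}.

\paragraph{Notation.}
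We write $\ip UV=\operatorname{Re}\tr(U^*V)$ and $[n]=\{1,\dots,n\}$. For $K\succeq0$ and a vector or matrix $V$, we let $\|V\|_K^2=\tr(V^*KV)$. The Frobenius and operator norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. For a vector $x\ge0$, $|x|$ is the sum of its entries. Products and functions of real vectors are entrywise.

\section{Building blocks}\label{sec:blocks}

\subsection{Extending the objective to the cone}\label{sec:cone}

This subsection serves the upper bounds, and holds equally for vectors. By scaling, we may take $F\in\MonH(1)$. For $X$ of unit trace and $r>0$, set
\[
\tilde F(rX):=rF(X)+r\log r-r,\qquad G(rX):=G(X)+(\log r)I,
\]
with $\tilde F(0)=0$. For $X\succ0$ and $U\succeq0$ of any trace, let $\ell_X(U):=\ip{G(X)}{U}-\tr X$. One query evaluates $G$ at any $X\succ0$.

\begin{lemma}\label{lem:cone}
For $X\succ0$ and $U\succeq0$, we have $0\le\tilde F(U)-\ell_X(U)\le D(U,X)$. In particular, on the open cone $\tilde F$ is convex, with gradient $G$ and tangents $\ell_X$. Moreover,
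\begin{equation}\label{eq:order}
0\prec X\preceq Y\ \Longrightarrow\ G(X)\preceq G(Y)\quad\text{and}\quad\ell_X(U)\le\ell_Y(U)+\tr(Y-X).
\end{equation}
\end{lemma}

\begin{proof}
For $U,X$ of unit trace,
\begin{align*}
\tilde F(rU)-\ell_{r'X}(rU)&=r\big[F(U)-\ip{G(X)}U\big]+\kl(r,r'),\\
D(rU,r'X)&=rD(U,X)+\kl(r,r').
\end{align*}
So the first claim follows from~\eqref{eq:ent}. For~\eqref{eq:order}, apply~\eqref{eq:mon} to the normalized matrices with $c=\tr Y/\tr X$.
\end{proof}

Both methods start by querying $I/d$ and forming $Z_0:=d^{-1}\exp(-G(I/d))$. After adding a known constant to $F$, we may assume that $\tr Z_0=1$. Let $X_\star$ minimize $F$, and put $r_\star:=e^{-F(X_\star)}$ and $U_\star:=r_\star X_\star$. Progress will be measured by
\[
\cE(A,X,Z):=A\big(\tilde F(X)-\tilde F(U_\star)\big)+D(U_\star,Z).
\]

\begin{lemma}\label{lem:potential}
The point $U_\star$ minimizes $\tilde F$, we have $1\le r_\star\le d$, and $\cE(1,Z_0,Z_0)\le r_\star\log d$. If $A>0$ and $\cE(A,X,Z)\le r_\star\log d+1$, then $\tr Z\le4d^2$. If in addition $A\ge2+2\log d$, then
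\begin{equation}\label{eq:certificate}
F(X/\tr X)-F(X_\star)\le(2+2\log d)/A.
\end{equation}
\end{lemma}

\begin{proof}
Minimizing along a ray gives $\tilde F(X)\ge-e^{-F(X/\tr X)}\ge-r_\star=\tilde F(U_\star)$. Since $\ip{G(I/d)}{U}=D(U,Z_0)-D(U,I/d)$, inequality~\eqref{eq:ent} yields
\[
D(U,Z_0)-\log d\le F(U)\le D(U,Z_0)\qquad\forall U\in\Dens.
\]
Hence $-\log d\le F(X_\star)\le F(Z_0)\le0$ and $D(X_\star,Z_0)\le\log(d/r_\star)$. Therefore $\tilde F(Z_0)-\tilde F(U_\star)\le r_\star-1$ and $D(U_\star,Z_0)\le r_\star\log d-r_\star+1$. Adding these bounds the initial potential.

The bound on $\tr Z$ follows from $D(U_\star,Z)\ge\kl(r_\star,\tr Z)\ge\frac12\tr Z-r_\star$. Finally, the left side $\epsilon$ of~\eqref{eq:certificate} satisfies $1-e^{-\epsilon}\le(1+\log d)/A\le\frac12$, which implies~\eqref{eq:certificate}.
\end{proof}

\subsection{A criterion for membership}\label{sec:criterion}

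\begin{lemma}\label{lem:criterion}
Let $F$ be continuous on $\Dens$ and $C^2$ on $\ri(\Dens)$. Suppose that at each $X\in\ri(\Dens)$ there are nonzero $E_i\succeq0$, which may depend on $X$, such that $\sum_iE_i\preceq\lambda I$ and
\begin{equation}\label{eq:hessian}
\nabla^2F(X)[V,V']=\sum_i\frac{\ip{E_i}{V}\ip{E_i}{V'}}{\ip{E_i}{X}}\qquad\text{for all traceless Hermitian }V,V'.
\end{equation}
Then $F\in\MonH(2\lambda)$.
\end{lemma}

\begin{proof}
Complete the matrices $E_i/\lambda$ to a measurement, and expand the data processing inequality~\cite{Lindblad} for this measurement to second order at $X$. This shows that $\nabla^2F(X)$ lies between $0$ and $\lambda$ times the Hessian of $\tr(X\log X)$, which gives~\eqref{eq:ent}.

Now let $X\preceq cY$ with $c>1$; the case $c=1$ is trivial. Then $Y=X_{1-1/c}$, where $X_t=(1-t)X+tW$ for some $W\in\Dens$. For $U\in\Dens$,
\[
\frac{d}{dt}\ip{G(X_t)}{U}=\frac{\nabla^2F(X_t)[W-X_t,\,U-X_t]}{1-t}\ge-\frac{\sum_i\ip{E_i}{W+U}}{1-t}\ge-\frac{2\lambda}{1-t}.
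\]
Integrating over $[0,1-1/c]$ gives~\eqref{eq:mon}.
\end{proof}

The lemma applies to~\eqref{eq:regression} with $\lambda=L/2$. Next, let $F$ be convex with $L/4$-Lipschitz gradient with respect to the trace norm $\|\cdot\|_1$. Then~\eqref{eq:ent} follows from Pinsker's inequality, and~\eqref{eq:mon} from
\[
\ip{G(X)-G(Y)}U\le\ip{\nabla F(X)-\nabla F(Y)}{U-Y}\le\tfrac L2\|X-Y\|_1\le L(1-1/c).
\]

\subsection{The oracle model and the full lower bound}

We use the model of~\cite{AO}, with randomization allowed. A deterministic $T$-query method picks $X_1,\dots,X_T\in\ri(\Dens)$ and an output $X_{T+1}\in\Dens$. Each point is a measurable function of the earlier answers $(F(X_k),\nabla F(X_k))$. A randomized method is a random choice of a deterministic one, independent of $F$.

\begin{theorem}\label{th:formal}
Let $L>0$, $T\ge1$, $\varepsilon\in(0,1]$ and $d\ge CT^5\varepsilon^{-2}$. There is a random pair of functions $F,R\in\MonH(L)$ with the following properties.
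\begin{enumerate}
\item $R$ has the form~\eqref{eq:regression} with $O(T)$ terms. Both functions are nonnegative and vanish at a common point of rank one.
\item On $\Dens$, both $|F-R|$ and $\|\nabla F-\nabla R\|_{\rm op}$ are at most $\varepsilon LT^{-4/3}$.
\item For every randomized $T$-query method run on $F$, with probability at least $1/2$ both $F(X_{T+1})$ and $R(X_{T+1})$ are at least $cLT^{-4/3}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:lower} follows by taking $\varepsilon=1$ and averaging over $F$.

\section{Proof of Theorem~\ref{th:formal}}\label{sec:lower}

We first define the instance and verify properties 1 and 2. We then show that each query uncovers at most one hidden vector. Finally, we bound the objective at points that miss the last block.

\subsection{Building the instance}

Fix the parameters
\[
s:=\lceil(T+1)^{1/3}\rceil\ge2,\quad m:=s^2,\quad n:=m(s+1),\quad
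\tau:=\frac{1}{16s^7},\quad\delta:=\frac{\varepsilon}{10^6s^4},\quad\rho:=\frac{\delta^2}{s^3},
\]
and $d_0:=\lceil2\rho^{-1}\log(4n^2)\rceil$. Since $nd_0=O(s^{14}\varepsilon^{-2}\log s)$, we have $nd_0\le d$ for large $C$. Fix mutually orthogonal subspaces $\mathcal U_{j,k}\subset\mathbb C^d$ of dimension $d_0$, for $j\in[m]$ and $0\le k\le s$. Draw independent unit vectors $v_{j,k}\in\mathcal U_{j,k}$ uniformly at random.

\emph{Inner chains.} Block $j$ has head $p_j:=v_{j,0}$ and tail $q_j:=v_{j,s}$. Put $u_{j,0}:=p_j$, $u_{j,s}:=q_j$, and $u_{j,k}:=\sqrt s\,v_{j,k}$ for $0<k<s$. For $k\in[s]$ define
\[
b_{j,k}:=\frac{u_{j,k-1}-u_{j,k}}{\sqrt s},\qquad w_{j,k}:=\|b_{j,k}\|_X^2 .
\]
Each $b_{j,k}$ combines $v_{j,k-1}$ and $v_{j,k}$ with coefficients of modulus at most $1$, and $p_j-q_j=\sqrt s\sum_kb_{j,k}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:inner}
\sum_{j,k}b_{j,k}b_{j,k}^*\preceq4I,\qquad\|p_j-q_j\|_X^2\le s^2\sum_kw_{j,k}.
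\end{equation}

\emph{Outer chain.} Let $\beta:=\frac1{m(3-1/s)}$, let $S_0:=\beta I$, and for $j\ge1$ let
\begin{equation}\label{eq:coupling}
S_j:=p_jp_j^*-(p_j-q_j)(p_j-q_j)^*=p_jq_j^*+q_jp_j^*-q_jq_j^* .
\end{equation}
The first form of $S_j$ will give the gap, and the second will hide block $j+1$. Let $P_j$ be the projector onto $\bigoplus_k\mathcal U_{j,k}$, with $P_0:=0$. For $j\in[m]$ define
\[
B_j:=\tfrac14(S_{j-1}-p_jp_j^*),\quad N_j:=\tfrac1mI+P_{j-1}+P_j,\quad z_j:=\ip{B_j}X,\quad\mu_j:=\ip{N_j}X .
\]
The matrices $N_j$ are not random. Since $\beta\le1/m$ and $\pm S_j\preceq2P_j$ for $j\ge1$,
\begin{equation}\label{eq:outer}
\pm B_j\preceq\tfrac12N_j,\qquad\sum_jN_j\preceq3I .
\end{equation}

\emph{The solution.} The vector $\psi:=\sqrt\beta\sum_j\big(p_j+q_j+s^{-1/2}\sum_{0<k<s}v_{j,k}\big)$ has unit norm, and $u_{j,k}^*\psi=\sqrt\beta$ for all $j,k$. Thus all $w_{j,k}$ and $z_j$ vanish at $X=\psi\psi^*$. The values $\mu_j^\star$ of $\mu_j$ at this point are not random: $\mu_1^\star=2/m$, and $\mu_j^\star=3/m$ for $j\ge2$.

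\emph{The objective.} Let $\omega_0(t):=\kl(1+t,1)$ for $t>-1$. Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. Define $\omega_\delta$ by
\[
\omega_\delta(0)=\omega_\delta'(0)=0,\qquad\omega_\delta''(t)=\frac{\zeta(t/\delta)}{1+t}.
\]
Then $\omega_\delta\ge0$ vanishes on $[-\delta,\delta]$, and $|\omega_\delta'-\omega_0'|\le4\delta$. For $\eta\in\{0,\delta\}$ let
\begin{equation}\label{eq:instance}
\Gamma_\eta(X):=\sum_{j,k}\tau\,\omega_\eta\Big(\frac{w_{j,k}}\tau\Big)
+\sum_j\mu_j\Big[\omega_\eta\Big(\frac{z_j}{\mu_j}\Big)+\omega_\eta\Big(-\frac{z_j}{\mu_j}\Big)\Big]
+2\sum_j\kl(\mu_j,\mu_j^\star).
\end{equation}
We call the terms of the first sum \emph{inner links}, and those of the second \emph{outer links}. On $\Dens$ we have $\mu_j\ge1/m$ and $|z_j|\le\mu_j/2$, so $\Gamma_\eta$ is smooth near $\Dens$. It is nonnegative and vanishes at $\psi\psi^*$. We take
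\[
F:=\tfrac L{22}\Gamma_\delta,\qquad R:=\tfrac L{22}\Gamma_0 .
\]

\begin{lemma}
The functions $F,R$ belong to $\MonH(L)$ and have properties 1 and 2 of Theorem~\ref{th:formal}.
\end{lemma}

\begin{proof}
\step1 Expanding the logarithms gives
\begin{equation}\label{eq:gamma0}
\Gamma_0(X)=\sum_{j,k}\kl(w_{j,k}+\tau,\tau)+\sum_j\big[\kl(\mu_j+z_j,\mu_j^\star)+\kl(\mu_j-z_j,\mu_j^\star)\big].
\end{equation}
This is a regression objective with the $ms+2m$ positive matrices $b_{j,k}b_{j,k}^*+\tau I$ and $N_j\pm B_j$. By~\eqref{eq:inner} and~\eqref{eq:outer}, their sum is at most $(4+s^3\tau+6)I\preceq11I$. Dividing them by $11$ puts $R$ in the form~\eqref{eq:regression}.

\step2 Passing from $\omega_0$ to $\omega_\delta$ multiplies the Hessian of each link at $X$ by a scalar $\chi\in[0,1]$, namely the corresponding value of $\zeta$. For outer links this uses that $\zeta$ is even, and that the Hessian of $\mu\,\varphi(z/\mu)$ is $\mu^{-1}\varphi''(z/\mu)(\dot z-z\dot\mu/\mu)^2$.

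An inner link thus contributes to~\eqref{eq:hessian} the matrix $\chi\,(b_{j,k}b_{j,k}^*+\tau I)$. By~\eqref{eq:gamma0}, the $j$th outer link and the term $2\kl(\mu_j,\mu_j^\star)$ together contribute $\chi\,(N_j+B_j)$, $\chi\,(N_j-B_j)$ and $2(1-\chi)N_j$. The total is again at most $11I$, so $F\in\MonH(L)$ by Lemma~\ref{lem:criterion}.

\step3 Since $|\omega_\delta(t)-\omega_0(t)|\le4\delta|t|$, we have on $\Dens$
\begin{equation}\label{eq:close}
|\Gamma_\delta-\Gamma_0|\le4\delta\Big(\sum w_{j,k}+2\sum|z_j|\Big)\le28\delta.
\end{equation}
The full gradient of $\Gamma_\delta-\Gamma_0$ is a combination of the matrices $b_{j,k}b_{j,k}^*$, $B_j$ and $N_j$, with coefficients of modulus at most $4\delta$, $8\delta$ and $8\delta$. By~\eqref{eq:inner} and~\eqref{eq:outer}, its operator norm is at most $52\delta$. Removing the trace at most doubles this. As $s^{-4}\le T^{-4/3}$, property 2 follows.
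\end{proof}

\subsection{Hiding the later vectors}

List the vectors $v_{j,k}$ in lexicographic order as $v_1,\dots,v_n$. For each $i$, exactly one link has $v_i$ as the last vector on which it depends. It is the inner link $(j,k)$ if $v_i=v_{j,k}$ with $k\ge1$, and the $j$th outer link if $v_i=p_j$. Call it \emph{link $i$}. Let $F^{[t]}$ be $F$ with all links $i>t$ deleted. This function depends only on $v_1,\dots,v_t$.

\begin{lemma}\label{lem:hide}
Let $t\ge1$ and $X\in\Dens$. If $\|v_i\|_X^2\le\rho$ for all $i\ge t$, then $F=F^{[t]}$ near $X$.
\end{lemma}

\begin{proof}
Let $i>t$, so that the hypothesis covers $v_{i-1}$ and $v_i$. If link $i$ is inner, then $w_{j,k}\le4\rho<\delta\tau$. If it is outer, then $v_{i-1}=q_{j-1}$ and $v_i=p_j$. The second form in~\eqref{eq:coupling}, with $\|p_{j-1}\|_X^2\le\mu_j$, gives $4|z_j|\le2\sqrt{\mu_j\rho}+2\rho$. Since $\mu_j\ge1/m$,
\[
|z_j|/\mu_j\le\tfrac12\big(\sqrt{m\rho}+m\rho\big)\le\sqrt{m\rho}<\delta.
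\]
In both cases the arguments of $\omega_\delta$ lie in $(-\delta,\delta)$, so the link vanishes near $X$.
\end{proof}

\begin{proposition}\label{prop:miss}
For every randomized $T$-query method run on $F$, we have $\|p_m\|_{X_{T+1}}^2\le\rho$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
It suffices to treat a deterministic method. Consider an auxiliary run in which the $t$th query is answered by the oracle of $F^{[t]}$. In this run $X_t$ is a function of $v_1,\dots,v_{t-1}$, so it is independent of each $v_i$ with $i\ge t$.

If $v$ is uniform on the unit sphere of $\mathbb C^{d_0}$ and $\xi$ is a unit vector, then $\mathbb E|\xi^*v|^{2r}\le r!/d_0^r$. Hence $\mathbb E\exp(d_0|\xi^*v|^2/2)\le2$. By the spectral theorem and Jensen's inequality, the same bound holds with $\|v\|_X^2$ in place of $|\xi^*v|^2$ whenever $X\succeq0$ and $\tr X\le1$. Markov's inequality and a union bound now show that
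\[
\|v_i\|_{X_t}^2\le\rho\qquad\text{for all }t\in[T+1]\text{ and }t\le i\le n,
\]
except with probability $2n^2e^{-d_0\rho/2}\le1/2$.

On this event, Lemma~\ref{lem:hide} and induction on $t$ show that the auxiliary run is the run on $F$. The position of $p_m$ in the list is $(m-1)(s+1)+1\ge s^3\ge T+1$, so the claim follows.
\end{proof}

\subsection{Estimating the gap}

Let $X\in\Dens$ satisfy $\|p_m\|_X^2\le\rho$, and write $w:=\sum_{j,k}w_{j,k}$ and $z:=\sum_jz_j$. By the first form in~\eqref{eq:coupling}, the sum of the $B_j$ telescopes. With~\eqref{eq:inner} and $\beta-\rho\ge1/(4s^2)$, this gives
\begin{equation}\label{eq:telescope}
4z=\beta-\sum_{j<m}\|p_j-q_j\|_X^2-\|p_m\|_X^2\ \ge\ \frac1{4s^2}-s^2w .
\end{equation}
We have $\omega_0(t)\ge\max\{t-1,0\}$, and $\omega_0(t)+\omega_0(-t)\ge t^2$ for $|t|<1$. Since $\sum_j\mu_j\le3$, the Cauchy--Schwarz inequality gives
\[
\Gamma_0(X)\ge\max\{w-s^3\tau,0\}+\sum_j\frac{z_j^2}{\mu_j}\ge\max\Big\{w-\frac1{16s^4},0\Big\}+\frac{z^2}3 .
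\]
If $w\ge1/(8s^4)$, the first term is at least $1/(16s^4)$. Otherwise~\eqref{eq:telescope} gives $z\ge1/(32s^2)$. In both cases $\Gamma_0(X)\ge1/(3072s^4)$, and then $\Gamma_\delta(X)\ge1/(4000s^4)$ by~\eqref{eq:close}. As $s\le3T^{1/3}$, Proposition~\ref{prop:miss} yields property 3. \qed

\section{A matching method}\label{sec:upper}

We prove Theorem~\ref{th:upper} in the setting of Section~\ref{sec:cone}. Fix a target $\bar A\ge\max\{100,\,2+2\log d\}$, and let
\[
M:=d\bar A,\qquad\nu:=M^{-3},\qquad\Lambda:=5\log M .
\]
Start from $A_0:=1$, $X_0:=Z_0$ and $Y_0:=X_0+\nu I$. In round $t\ge1$, set
\[
a_t:=\frac{\sqrt{A_{t-1}}}{16\Lambda},\qquad A_t:=A_{t-1}+a_t,\qquad\theta_t:=\frac{a_t}{A_t},
\]
and for $\Psi\in\mathbb C^{d\times d}$ define
\[
Y(\Psi):=(1-\theta_t)X_{t-1}+\theta_t\Psi\Psi^*+\nu I,\qquad
J(\Psi):=A_t\tilde F(Y(\Psi))+\|\Psi-Z_{t-1}^{1/2}\|_{\rm F}^2 .
\]
Compute an approximate minimizer $\Psi_t$ of $J$ as in Lemma~\ref{lem:solve} below. With $G_t:=G(Y_t)$, update
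\begin{equation}\label{eq:update}
Y_t:=Y(\Psi_t),\qquad X_t:=Y_t-\nu I,\qquad Z_t:=\exp(\log Z_{t-1}-a_tG_t)+\nu I.
\end{equation}
Stop once $A_t\ge\bar A$, and return $X_t/\tr X_t$. Each round raises $\sqrt{A_t}$ by at least $1/(48\Lambda)$, so there are at most $48\Lambda\sqrt{\bar A}$ rounds. The updates imply
\begin{equation}\label{eq:increasing}
A_tY_t\succeq A_tY(0)\succeq A_{t-1}Y_{t-1},\qquad\log Z_t\succeq\log Z_{t-1}-a_tG_t .
\end{equation}

\subsection{Bounding the gradient from below}

By~\eqref{eq:order} and~\eqref{eq:increasing}, the gradient can decrease only slowly. A very negative direction would thus have been negative for many rounds, and $Z_t$ would have grown too large along it.

\begin{lemma}\label{lem:floor}
If $t\ge0$ and $\tr Z_t\le M^2$, then $G_t\succeq-4\Lambda A_t^{-1/2}I$.
\end{lemma}

\begin{proof}
Since $G(I/d)=-\log(dZ_0)\succeq-(\log d)I$, we have $G_t\succeq G(\nu I)\succeq(\log\nu)I\succeq-\Lambda I$. This settles the case $A_t\le16$.

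Otherwise, let $k$ be the last index with $A_k\le A_t-\sqrt{A_t}$. Then $k\ge1$, so $Z_k\succeq\nu I$. For $k<i\le t$, relations~\eqref{eq:order} and~\eqref{eq:increasing} give
\[
G_i\preceq G_t+\log(A_t/A_i)\,I\preceq G_t+2A_t^{-1/2}I.
\]
Summing the second relation in~\eqref{eq:increasing} over these $i$, we get
\[
(A_t-A_k)\big(G_t+2A_t^{-1/2}I\big)\succeq\log Z_k-\log Z_t\succeq-\Lambda I .
\]
As $A_t-A_k\ge\sqrt{A_t}$, it follows that $G_t\succeq-(\Lambda+2)A_t^{-1/2}I$.
\end{proof}

\subsection{Solving the implicit step}

\begin{lemma}\label{lem:solve}
Suppose that $\tr Z_{t-1}\le M^2$ and $\tr X_{t-1}\le50M^2$. With $O(\bar A^{1/4}\Lambda)$ queries one can find $\Psi_t$ such that $\|\Psi_t\|_{\rm F}^2\le50M^2$ and
\begin{equation}\label{eq:regret}
a_t\ip{G_t}{\Psi_t\Psi_t^*}\le\tr Z_{t-1}-\tr Z_t+\nu(1+d).
\end{equation}
\end{lemma}

\begin{proof}
Write $a=a_t$, $\theta=\theta_t$, $Z=Z_{t-1}$, $Y^\circ=Y(0)$ and $K:=I+aG(Y^\circ)$. One query gives $K$. By~\eqref{eq:increasing} we have $G(Y^\circ)\succeq G_{t-1}-(a/A_{t-1})I$, so Lemma~\ref{lem:floor} yields $K\succeq\frac12I$.

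\step1 \emph{Strong convexity.} Up to an additive constant,
\[
J(\Psi)=W(\Psi)+\|\Psi\|_K^2-2\ip{Z^{1/2}}{\Psi},\qquad W(\Psi):=A_t\,(\tilde F-\ell_{Y^\circ})(Y(\Psi)).
\]
The function $\tilde F-\ell_{Y^\circ}$ is convex, and by~\eqref{eq:order} it is nondecreasing on $\{Y\succeq Y^\circ\}$. The map $\Psi\mapsto\Psi\Psi^*$ is convex for the semidefinite order. Hence $W$ is convex, and $J$ is $2$-strongly convex in $\|\cdot\|_K$. Since $W\ge0=W(0)$, the minimizer of $J$ satisfies $\|\Psi\|_K\le2\|Z^{1/2}\|_{K^{-1}}\le2\sqrt2M<3M$.

\step2 \emph{Smoothness.} On the ball $\|\Psi\|_K<5M$ we have $\|\Psi\|_{\rm F}^2\le50M^2$. So $Y=Y(\Psi)$ satisfies $\nu I\preceq Y^\circ\preceq Y\preceq\kappa\nu I$ with $\kappa:=M^6$. For $Y'=Y(\Psi+V)$,
\begin{equation}\label{eq:remainder}
W(\Psi+V)-W(\Psi)-\ip{\nabla W(\Psi)}V=a\ip{G(Y)-G(Y^\circ)}{VV^*}+A_t\big[\tilde F(Y')-\ell_Y(Y')\big].
\end{equation}
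As $Y\preceq\kappa Y^\circ$, the first term on the right is at most $a\log\kappa\,\|V\|_{\rm F}^2$. The second is at most $A_tD(Y',Y)$. In an eigenbasis of $Y$, with eigenvalues $y_i$,
\[
D(Y',Y)=\frac{\theta^2}2\sum_{i,j}\frac{\log y_i-\log y_j}{y_i-y_j}\,\big|(\Psi V^*+V\Psi^*)_{ij}\big|^2+o(\|V\|_{\rm F}^2).
\]
Each divided difference is at most $(1+\log\kappa)/\max\{y_i,y_j\}$. Since $\theta\Psi\Psi^*\preceq Y$, the sum is at most
\[
4(1+\log\kappa)\|Y^{-1/2}\Psi V^*\|_{\rm F}^2\le4(1+\log\kappa)\,\theta^{-1}\|V\|_{\rm F}^2 .
\]
So, up to $o(\|V\|_{\rm F}^2)$, the remainder~\eqref{eq:remainder} is at most $a(2+3\log\kappa)\|V\|_{\rm F}^2\le\sqrt{\bar A}\,\|V\|_K^2$. This holds at every point of the ball, so $W-\sqrt{\bar A}\,\|\cdot\|_K^2$ is concave there. Thus, on this ball, $J$ is $2(1+\sqrt{\bar A})$-smooth in the Euclidean norm $\|\cdot\|_K$.

\step3 \emph{The inner method.} For a $\lambda$-smooth convex function on a closed convex set, Nesterov's method~\cite{Nesterov05} makes $k$ feasible queries and has error $O(\lambda r^2/k^2)$, where $r$ is the initial distance to the minimizer. Apply it to $J$ on $\{\|\Psi\|_K\le3M\}$ with restarts. By strong convexity, every $O(\bar A^{1/4})$ queries halve the distance to the minimizer, at which $\nabla J=0$. After $O(\Lambda)$ restarts we obtain $\Psi_t$ such that
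\[
\Xi:=\tfrac12\nabla J(\Psi_t)=Q\Psi_t-Z^{1/2},\qquad Q:=I+aG_t,
\]
satisfies $\|\Xi\|_{K^{-1}}\le\nu/(4M)$.

\step4 \emph{Proof of~\eqref{eq:regret}.} By~\eqref{eq:order}, $Q\succeq K\succeq\frac12I$, and hence $\pm(Q^{-1}-Q^{-2})\preceq Q^{-1}\preceq K^{-1}$. Substituting $\Psi_t=Q^{-1}(Z^{1/2}+\Xi)$ gives
\begin{align*}
a\ip{G_t}{\Psi_t\Psi_t^*}&\le\ip{Q^{-1}-Q^{-2}}{Z}+2\|Z^{1/2}\|_{K^{-1}}\|\Xi\|_{K^{-1}}+\|\Xi\|_{K^{-1}}^2\\
&\le\ip{Q^{-1}-Q^{-2}}{Z}+\nu .
\end{align*}
For $q>0$ we have $q^{-1}-q^{-2}\le1-q^{-1}\le1-e^{1-q}$. So the last inner product is at most $\tr Z-\tr(Ze^{-aG_t})$. The Golden--Thompson inequality gives $\tr(Ze^{-aG_t})\ge\tr e^{\log Z-aG_t}=\tr Z_t-\nu d$, which proves~\eqref{eq:regret}.
\end{proof}

\subsection{Summing over the rounds}

Let $\cE_t:=\cE(A_t,X_t,Z_t)$ and $U_t:=\Psi_t\Psi_t^*$, and suppose that Lemma~\ref{lem:solve} applies in round $t$. Since $A_tX_t=A_{t-1}X_{t-1}+a_tU_t$ and $\ell_{X_t}$ is affine, Lemma~\ref{lem:cone} gives
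\begin{align}
A_t\tilde F(X_t)&\le A_{t-1}\tilde F(X_{t-1})+a_t\ell_{X_t}(U_t)\label{eq:primal}\\
&\le A_{t-1}\tilde F(X_{t-1})+a_t\big[\ell_{Y_t}(U_t)+\nu d\big]\notag\\
&\le A_{t-1}\tilde F(X_{t-1})+a_t\big[\tilde F(U_\star)+\ip{G_t}{U_t-U_\star}+\nu d\big].\notag
\end{align}
By~\eqref{eq:increasing} and~\eqref{eq:regret},
\[
D(U_\star,Z_t)-D(U_\star,Z_{t-1})\le a_t\ip{G_t}{U_\star}+\tr Z_t-\tr Z_{t-1}\le a_t\ip{G_t}{U_\star-U_t}+\nu(1+d).
\]
Adding the two bounds, we get $\cE_t\le\cE_{t-1}+\nu d(2+a_t)$. Over all rounds these errors total at most $\nu d(96\Lambda\sqrt{\bar A}+2\bar A)\le1$. By Lemma~\ref{lem:potential}, $\cE_t\le r_\star\log d+1$ and $\tr Z_t\le4d^2\le M^2$. Also $\tr X_t\le50M^2$, since $X_t$ is a convex combination of $X_{t-1}$ and $U_t$. By induction, Lemma~\ref{lem:solve} applies in every round.

The method therefore makes $O(\bar A^{3/4}\Lambda^2)$ queries, and by~\eqref{eq:certificate} its error is $O(\log d/\bar A)$. Take $\bar A=c\,(T/\log^2(dT))^{4/3}$ with $c$ small. If $\bar A\le T$, mirror descent already has the required error. If $\bar A>T$, then $\bar A>c^{-3}\log^8(dT)$, so $\bar A$ is an admissible target and the method makes at most $T$ queries. This proves Theorem~\ref{th:upper}. \qed

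\section{The commutative case}\label{sec:simplex}

We now prove Proposition~\ref{prop:simplex}. Let $f\in\Mon(1)$, and use the notation of Section~\ref{sec:cone} in lowercase. On the orthant, the inner loop can be cut to logarithmically many queries. The main tool is the following comparison of tangents.

\begin{lemma}\label{lem:compare}
Let $x>0$, $u,w\ge0$, $\theta\in(0,1)$ and $y=(1-\theta)x+\theta w$. Then
\[
\ell_x(u)\le\ell_y(u)+\log\frac1{1-\theta}\;\|\sqrt w-\sqrt u\|_2^2 .
\]
\end{lemma}

\begin{proof}
Replace $\tilde f(x)$ by $\mathbb E\tilde f(\xi x)$, where $\xi$ has mean $\one$ and a smooth density supported near $\one$. This preserves convexity, the order preservation of $g$, and the identity $g(rx)=g(x)+(\log r)\one$. Tangents converge as the support shrinks, so we may assume that $\tilde f$ is $C^2$.

The Hessian $H$ at $y_t=(1-t)x+tw$ is then positive semidefinite and entrywise nonnegative, with $Hy_t=\one$. Put $v=\sqrt{wu}$. The inequality $w_iu_j+w_ju_i\ge2v_iv_j$ gives $\ip w{Hu}\ge\ip v{Hv}$, and $\ip{v-y_t}{H(v-y_t)}\ge0$ gives $\ip v{Hv}\ge2|v|-|y_t|$. Hence
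\[
(1-t)\frac d{dt}\ell_{y_t}(u)=\ip{w-y_t}{H(u-y_t)}\ge2|v|-|w|-|u|=-\|\sqrt w-\sqrt u\|_2^2 .
\]
It remains to integrate over $[0,\theta]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simplex}]
Keep $\bar A$ and $\nu$ from Section~\ref{sec:upper}. Start from $(A,x,z)=(1,z_0,z_0)$, and repeat the following round until $A\ge\bar A$. Set
\[
a:=\sqrt A/4,\qquad A^+:=A+a,\qquad\theta:=a/A^+,\qquad\gamma:=a/A,
\]
so that $a\gamma=1/16$ and $\log\frac1{1-\theta}\le\gamma$. There are $O(\sqrt{\bar A})$ rounds.

\step1 \emph{Doubling.} Start with $p=0$. Query $x+2p+\nu\one$, and replace $p_i$ by $2p_i+\nu$ in every coordinate where the gradient is below $-\gamma$. Repeat until there is no such coordinate. After an update from $p$ to $p'$, the point $x+p'$ lies below the query. By convexity and~\eqref{eq:order}, $\tilde f(x+p')\le\tilde f(x+p)-\gamma|p'-p|$. Thus
\begin{equation}\label{eq:doubling}
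\tilde f(x+p)\le\tilde f(x)-\gamma|p|\ \text{ throughout},\qquad g(x+2p+\nu\one)\ge-\gamma\one\ \text{ at the end}.
\end{equation}
The queries increase, so a coordinate updated in pass $r$ was updated in all earlier passes, and equals $(2^r-1)\nu$. By~\eqref{eq:doubling}, $a|p|\le\cE(A,x,z)$. So there are $O(\log(d\bar A))$ passes as long as $\cE(A,x,z)\le r_\star\log d+1$.

\step2 \emph{Accelerated step.} Put $x':=x+p$ and $q:=p+\nu\one$, and define
\[
y:=(1-\theta)^2x'+\theta(2-\theta)z+q,\qquad z^+:=ze^{-ag(y)},\qquad x^+:=(1-\theta)x'+\theta z^+ .
\]
Since $y\ge(1-\theta)^2(x'+q)$, we have $g(y)\ge-3\gamma\one$ and hence $z^+\le2z$. Therefore $w:=(2-\theta)z-(1-\theta)z^+$ is nonnegative, and $y-q=(1-\theta)x^++\theta w$. Moreover,
\[
\|\sqrt w-\sqrt{z^+}\|_2^2\le\sum_i\frac{(w_i-z_i^+)^2}{w_i+z_i^+}\le2\sum_i\frac{(z_i-z_i^+)^2}{z_i}\le8D(z^+,z),
\]
where we used $\kl(r,1)\ge(r-1)^2/4$ on $[0,2]$. Lemma~\ref{lem:compare} and~\eqref{eq:order} now give
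\[
a\ell_{x^+}(z^+)\le a\ell_y(z^+)+a|q|+\tfrac12D(z^+,z).
\]
By convexity and the three-point identity,
\[
a\ell_y(z^+)\le a\tilde f(u_\star)+D(u_\star,z)-D(u_\star,z^+)-D(z^+,z).
\]

\step3 \emph{Summation.} As in~\eqref{eq:primal}, $A^+\tilde f(x^+)\le A\tilde f(x')+a\ell_{x^+}(z^+)$. Together with~\eqref{eq:doubling} and the last two displays, this yields
\[
\cE(A^+,x^+,z^+)\le\cE(A,x,z)-a|p|+a|q|=\cE(A,x,z)+a\nu d .
\]
The errors total at most $2\bar A\nu d\le1$, so the potential never exceeds $r_\star\log d+1$. The method makes $O(\sqrt{\bar A}\log(d\bar A))$ queries, and by Lemma~\ref{lem:potential} the point $x/|x|$ has error $O(\log d/\bar A)$. Take $\bar A=cT^2/\log^2(dT)$, and use mirror descent instead if $\bar A\le T$, as in Section~\ref{sec:upper}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
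\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16, 2006.
\bibitem{BBT} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95, 2003.
\bibitem{DN} N.~Doikov and Yu.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
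\bibitem{HRX} F.~Hanzely, P.~Richt\'arik, and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Comput. Optim. Appl.}, 79, 2021.
\bibitem{HSF} K.~He, J.~Saunderson, and H.~Fawzi. A Bregman proximal perspective on classical and quantum Blahut--Arimoto algorithms. arXiv:2306.04492, 2023.
\bibitem{LTZJ} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
\bibitem{Lindblad} G.~Lindblad. Completely positive maps and entropy inequalities. \emph{Comm. Math. Phys.}, 40, 1975.
\bibitem{LFN} H.~Lu, R.~M. Freund, and Yu.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{LN} M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. \emph{STOC}, 1993.
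\bibitem{NesterovBook} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Nesterov05} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
\bibitem{RISB} N.~Ramakrishnan, R.~Iten, V.~B. Scholz, and M.~Berta. Computing quantum channel capacities. arXiv:1905.01286, 2019.
\bibitem{REP} M.~Raus, Y.~Elshiaty, and S.~Petra. Accelerated Bregman divergence optimization with SMART: an information geometric point of view. arXiv:2401.05196, 2024.
\bibitem{Scieur} D.~Scieur. ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. arXiv:2609.38741, 2026.
\bibitem{TRW} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.}, 6, 2005.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
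\bibitem{YTT} Y.~Yamashita, S.~Takahashi, and A.~Takeda. Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773, 2026.
\end{thebibliography}

\end{document}
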